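# An Elementary Proof of the α-z Conditions for Large-Sample Majorization of Pairs of Flat States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhagen, Tomamichel and Haapasalo showed that the $\alpha$-$z$ relative entropies govern large-sample and catalytic majorization between non-orthogonal pairs of finite-dimensional classical-quantum states with pure components. Their proof combines a Vergleichsstellensatz for preordered semirings with a classification of monotone homomorphisms and derivations. We give a short direct proof. Four scalar inequalities suffice to fit one block of the input pair into one block of the output pair. They correspond to the corners of a square parametrizing the relevant entropies, and the minimax theorem supplies a suitable output type for each input type. The argument also removes two assumptions. Strict entropy inequalities give exact large-sample majorization even when the input has no orthogonal component. For a non-parallel input, the non-strict inequalities characterize asymptotic majorization even when the target states commute.

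## 1. Introduction

A pair of quantum states $(\rho,\sigma)$ *majorizes* a pair $(\rho',\sigma')$, written $(\rho,\sigma)\succeq(\rho',\sigma')$, if one quantum channel sends $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. Majorization holds *in large samples* if
$$(\rho^{\otimes n},\sigma^{\otimes n})\succeq(\rho'^{\otimes n},\sigma'^{\otimes n})$$
for all sufficiently large $n$. It holds *catalytically* if
$$(\rho\otimes\tau,\sigma\otimes\omega)\succeq(\rho'\otimes\tau,\sigma'\otimes\omega)$$
for some states $\tau,\omega$ with $F(\tau,\omega)>0$. Here $F(A,B):=\|A^{1/2}B^{1/2}\|_1^2$ is the fidelity. All Hilbert spaces are finite-dimensional, and logarithms are natural.

Following Verhagen, Tomamichel and Haapasalo [20], we consider classical-quantum states with pure components,
$$\rho=\bigoplus_{i=1}^k p_i\phi_i,\qquad \sigma=\bigoplus_{i=1}^k q_i\psi_i. \tag{1}$$
In this formula $p,q$ are probability vectors and $\phi_i,\psi_i$ are rank-one projections on a space $\mathcal H_i$. We call $(p_i\phi_i,q_i\psi_i)$ a *block*. Put $f_i:=\operatorname{tr}[\phi_i\psi_i]$ if $p_iq_i>0$ and $f_i:=0$ otherwise, and let $I:=\{i:f_i>0\}$.

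The class $\mathcal F$ consists of the pairs (1) with $I\neq\emptyset$. Such a pair is *non-parallel* if every $f_i<1$. By Jordan's Lemma [12], $\mathcal F$ contains all non-orthogonal pairs of *flat states*, that is, of normalized projections. The data of a second pair will carry primes.

The $\alpha$-$z$ relative entropies [11, 2] are
$$D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].$$
Our purpose is to give an elementary proof of the following theorem and of its exact counterpart, Theorem 2.

**Theorem 1.** *Let $(\rho,\sigma),(\rho',\sigma')\in\mathcal F$, with $(\rho,\sigma)$ non-parallel. These three statements are equivalent.*

1. *$D_{\alpha,z}(\rho\|\sigma)\ge D_{\alpha,z}(\rho'\|\sigma')$ for all $\alpha\in(0,1)$ and $z>\max\{\alpha,1-\alpha\}$.*
2. *For every $\varepsilon>0$ there is a state $\rho'_\varepsilon$ with $F(\rho'_\varepsilon,\rho')\ge1-\varepsilon$ such that $(\rho,\sigma)$ majorizes $(\rho'_\varepsilon,\sigma')$ in large samples.*
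3. *For every $\varepsilon>0$ there is a state $\rho'_\varepsilon$ with $F(\rho'_\varepsilon,\rho')\ge1-\varepsilon$ such that $(\rho,\sigma)$ majorizes $(\rho'_\varepsilon,\sigma')$ catalytically, with a catalyst pair in $\mathcal F$.*

*The state $\rho'_\varepsilon$ may act on a larger space than $\rho'$, and $(\rho'_\varepsilon,\sigma')$ need not lie in $\mathcal F$.*

This contains Theorems 1 and 3 of [20], which make two further assumptions. Both require that $\rho'$ and $\sigma'$ do not commute. The large-sample statement also requires an *orthogonal component* in the input, meaning a block with $p_iq_i>0$ and $f_i=0$. Whether that requirement can be relaxed is left open in [20, Section 6].

The only earlier proof known to us is that of [20], which is also presented in the thesis [18]. It rests on Fritz's Vergleichsstellensatz [9, Theorem 8.6]. To apply that theorem, one constructs power universal elements of a preordered semiring and determines its monotone homomorphisms and derivations, starting from the classical classification in [8, 19]. The recent characterization of additive quantum Rényi divergences by Roy [15] concerns faithful states, whereas a pair of faithful states in $\mathcal F$ necessarily commutes.

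The proof below needs no semirings and no classification. It has two steps. Proposition 4 builds a channel whenever each input block satisfies four inequalities against some output block. Proposition 5 uses the minimax theorem to show that these inequalities hold for large tensor powers, once blocks of the same type have been merged.

The ingredients are known. Large-deviation proofs of classical large-sample majorization are due to Aubrun and Nechita [1] and to Mu, Pomatto, Strack and Tamuz [14]. Our operation on a single block is a version of the probabilistic transformations of Chefles and Barnett [4] and Chefles, Jozsa and Winter [5]. The catalyst is that of Duan, Feng, Li and Ying [7]. The contribution here is the four-inequality criterion and its combination with minimax.

Section 2 states the remaining results, and Section 3 collects the standard facts we use. Section 4 contains the two steps above, together with a short proof of the known data-processing inequality needed for the converses. The theorems are derived in Section 5.

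## 2. The Main Results

For $(\rho,\sigma)\in\mathcal F$, $\alpha\in[0,1]$ and $z\ge\max\{\alpha,1-\alpha\}$, set, as in [20],
$$\hat D_{\alpha,z}(\rho\|\sigma):=-\frac1{z+1}\log\sum_{i\in I}p_i^\alpha q_i^{1-\alpha}f_i^z,\qquad \hat D^{\mathbb T}(\rho\|\sigma):=-\log\max_{i\in I}f_i .$$

**Theorem 2.** *Let $(\rho,\sigma),(\rho',\sigma')\in\mathcal F$. Suppose that*
$$\hat D_{\alpha,z}(\rho\|\sigma)>\hat D_{\alpha,z}(\rho'\|\sigma')\quad\text{and}\quad \hat D^{\mathbb T}(\rho\|\sigma)>\hat D^{\mathbb T}(\rho'\|\sigma') \tag{2}$$
*for all $\alpha\in[0,1]$ and $z\ge\max\{\alpha,1-\alpha\}$. Then $(\rho,\sigma)$ majorizes $(\rho',\sigma')$ in large samples, and also catalytically with a catalyst pair in $\mathcal F$.*

*In the other direction, either large-sample majorization or catalytic majorization with any non-orthogonal catalyst pair implies (2) with $\ge$ in place of $>$.*

The *optimal conversion rate* is the supremum of $\liminf_n m_n/n$ over all sequences of natural numbers such that $(\rho^{\otimes n},\sigma^{\otimes n})\succeq(\rho'^{\otimes m_n},\sigma'^{\otimes m_n})$ for large $n$.

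**Theorem 3.** *Let $(\rho,\sigma),(\rho',\sigma')\in\mathcal F$, with $(\rho,\sigma)$ non-parallel. The optimal conversion rate equals*
$$\inf\left\{\frac{D_{\alpha,z}(\rho\|\sigma)}{D_{\alpha,z}(\rho'\|\sigma')}\ :\ \alpha\in(0,1),\ z>\max\{\alpha,1-\alpha\}\right\},$$
*where a zero denominator gives $+\infty$. It also equals the minimum of the corresponding ratios of all the quantities in (2).*

These are Theorems 2 and 5 of [20] without the assumption of an orthogonal component. Theorem 4 of [20], on the minimality of the parameter range, is a separate result that we do not revisit.

## 3. Mathematical Background

### 3.1. Fidelity, Types and Minimax

Besides Jordan's Lemma, we use two facts from matrix analysis [3]: Hölder's inequality for Schatten norms, and the operator monotonicity of $A\mapsto A^s$ for $s\in[0,1]$. We also use the following three results.

**Fidelity** [17], [5, Lemma 1]. The fidelity does not decrease under channels. If $\phi,\psi$ are pure states and $\rho,\sigma$ are arbitrary states, then
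$$F(\rho,\sigma)\ge\operatorname{tr}[\phi\psi]\quad\Longrightarrow\quad(\phi,\psi)\succeq(\rho,\sigma). \tag{3}$$
To see (3), take purifications of $\rho,\sigma$ with squared overlap $F(\rho,\sigma)$. Tensor them with qubit vectors so that their inner product becomes that of the input vectors. An isometry followed by a partial trace then gives the channel.

**Types** [6, Section 11.1]. The *type* of a word in $\{1,\dots,k\}^n$ is its vector of relative letter frequencies. There are at most $(n+1)^k$ types. Under $p^{\otimes n}$, the words of type $u$ have total probability at least $(n+1)^{-k}e^{-nD(u\|p)}$, where $D(u\|p):=\sum_iu_i\log(u_i/p_i)\ge0$.

**Minimax** [16]. Let $X,Y$ be non-empty compact convex subsets of Euclidean spaces. If $g:X\times Y\to\mathbb R$ is continuous, concave in $x$ and convex in $y$, then $\max_x\min_yg=\min_y\max_xg$.

### 3.2. The Parameter Square

We work in the coordinates
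$$s=\frac\alpha z,\qquad t=\frac{1-\alpha}z,$$
which are customary for trace inequalities [2, 21]. Note that $z=1/(s+t)$. The parameter range of Theorem 1 becomes the open square $(0,1)^2$. The range of $(\alpha,z)$ in Theorem 2 becomes the closed square without the origin.

For positive semidefinite $A,B$ and $(s,t)\in[0,1]^2$, let
$$M_{s,t}(A,B):=\big\|A^{s/2}B^{t/2}\big\|^2_{2/(s+t)}=\big\|B^{t/2}A^sB^{t/2}\big\|_{1/(s+t)}.$$
Here $\|X\|_r:=(\operatorname{tr}|X|^r)^{1/r}$, zeroth powers are support projections, and the operator norm is used at the origin.

The function $M_{s,t}$ is multiplicative under tensor products, and it is positive unless $AB=0$. By operator monotonicity it is non-decreasing in $A$, and by symmetry also in $B$. This applies in particular to $M_{1,1}=F$.

Now let $(\rho,\sigma)\in\mathcal F$. The squared non-zero singular values of $\rho^{s/2}\sigma^{t/2}$ are the numbers
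$$w_i(s,t):=p_i^sq_i^tf_i,\qquad i\in I,$$
which we call the *weights* of the blocks. Hence
$$M_{s,t}(\rho,\sigma)=\Big(\sum_{i\in I}w_i(s,t)^{z}\Big)^{1/z}, \tag{4}$$
read as $\max_if_i$ at the origin. The entropies are therefore
$$D_{\alpha,z}=-\frac{\log M_{s,t}}{t},\qquad \hat D_{\alpha,z}=-\frac{\log M_{s,t}}{1+s+t},\qquad \hat D^{\mathbb T}=-\log M_{0,0}. \tag{5}$$

Let $\mathcal P(I)$ be the simplex of probability vectors supported in $I$. The Gibbs formula $\log\sum_ix_i=\max_u\sum_iu_i\log(x_i/u_i)$ turns (4) into
$$\log M_{s,t}(\rho,\sigma)=\max_{u\in\mathcal P(I)}L(u;s,t),\qquad L(u;s,t):=\sum_{i\in I}u_i\log f_i-sD(u\|p)-tD(u\|q). \tag{6}$$
This clearly holds at the origin as well. The function $L$ is continuous on the compact set $\mathcal P(I)\times[0,1]^2$, concave in $u$, and affine in $(s,t)$. It follows from (6) that $M_{s,t}(\rho,\sigma)$ is continuous on the closed square and never exceeds $\max_if_i$.

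## 4. Analyzing the Blocks

### 4.1. A One-Shot Criterion

The idea is to reserve a fraction $1/N$ of the target for each of $N$ input blocks.

**Proposition 4.** *Let $(\rho,\sigma),(\rho',\sigma')\in\mathcal F$, where the first pair has at most $N$ blocks. Suppose that for each $i\in I$ there is $j\in I'$ with*
$$w'_j(s,t)\ge N^{s+t}\,w_i(s,t)\qquad\text{for all }s,t\in\{0,1\}. \tag{7}$$
*Then $(\rho,\sigma)\succeq(\rho',\sigma')$.*

*Proof.* For $i\in I$, take such a $j$ and put
$$A_i:=\min\Big\{1,\frac{p'_j}{Np_i}\Big\}\,\phi'_j,\qquad B_i:=\min\Big\{1,\frac{q'_j}{Nq_i}\Big\}\,\psi'_j.$$
Multiplying out the two minima and using (7), we get
$$F(A_i,B_i)=\min_{s,t\in\{0,1\}}\Big(\frac{p'_j}{Np_i}\Big)^s\Big(\frac{q'_j}{Nq_i}\Big)^tf'_j\ \ge\ f_i .$$
For $i\notin I$, put $A_i=B_i=0$.

We now complete these operators to states. Since $p_iA_i\le\rho'/N$ for every $i$, the remainder $\Delta:=\rho'-\sum_ip_iA_i$ is positive semidefinite. Its trace is $\sum_ip_i(1-\operatorname{tr}A_i)$. Write $\Delta=(\operatorname{tr}\Delta)\,\kappa$ with $\kappa$ a state, and set
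$$\rho_i:=A_i+(1-\operatorname{tr}A_i)\,\kappa .$$
The $\rho_i$ are states with $\rho_i\ge A_i$ and $\sum_ip_i\rho_i=\rho'$. In the same way we obtain states $\sigma_i\ge B_i$ with $\sum_iq_i\sigma_i=\sigma'$.

For every $i$ we have $F(\rho_i,\sigma_i)\ge F(A_i,B_i)\ge f_i$. So there is a channel $\mathcal C_i$ taking $(p_i\phi_i,q_i\psi_i)$ to $(p_i\rho_i,q_i\sigma_i)$: use (3) if $p_iq_i>0$, and a constant channel otherwise. Measuring $i$ and applying $\mathcal C_i$ takes $(\rho,\sigma)$ to $(\rho',\sigma')$. ∎

### 4.2. Matching the Types

The blocks of $(\rho^{\otimes n},\sigma^{\otimes n})$ are indexed by words of length $n$. Blocks of the same type $u$ differ only by a permutation of tensor factors. Their direct sum is thus unitarily equivalent to
$$(P_u\,\phi_u\otimes\pi_u,\ Q_u\,\psi_u\otimes\pi_u).$$
Here $\phi_u,\psi_u$ are the pure states of one such word, $\pi_u$ is maximally mixed, and $P_u,Q_u$ are the total probabilities of the type under $p^{\otimes n},q^{\otimes n}$.

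After measuring $u$, a channel can discard or append $\pi_u$. So the tensor power majorizes, and is majorized by, the *merged pair*
$$\Big(\bigoplus_uP_u\phi_u,\ \bigoplus_uQ_u\psi_u\Big)\in\mathcal F,$$
which has at most $(n+1)^k$ blocks. Its weights are
$$W_u(s,t):=P_u^sQ_u^t\prod_{i\in I}f_i^{nu_i},$$
indexed by the types $u\in\mathcal P(I)$.

Merging $m$ identical blocks multiplies their weight by $m^{s+t}=m^{1/z}$, which leaves (4) unchanged. Since $s+t\le2$, this gives
$$\max_uW_u(s,t)\ \le\ M_{s,t}(\rho,\sigma)^n\ \le\ (n+1)^{2k}\max_uW_u(s,t). \tag{8}$$
The lower bound on the probability of a type gives
$$W_u(s,t)\ge(n+1)^{-2k}e^{nL(u;s,t)}. \tag{9}$$

**Proposition 5.** *Let $(\rho,\sigma),(\rho',\sigma')\in\mathcal F$ satisfy $M_{s,t}(\rho,\sigma)<M_{s,t}(\rho',\sigma')$ on $[0,1]^2$. If $n$ is large enough, then for every type $v\in\mathcal P(I)$ there is a type $u\in\mathcal P(I')$ with*
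$$W'_u(s,t)\ge(n+1)^{2k}\,W_v(s,t)\qquad\text{for all }(s,t)\in[0,1]^2 .$$

*Proof.* By continuity and compactness, there is $\delta>0$ such that
$$\log M_{s,t}(\rho',\sigma')\ge\log M_{s,t}(\rho,\sigma)+2\delta$$
on the square. Given $n$ and $v$, define on $\mathcal P(I')\times[0,1]^2$ the function
$$g(u;s,t):=L'(u;s,t)-\tfrac1n\log W_v(s,t).$$
It is continuous, concave in $u$, and affine in $(s,t)$. By (6) and the first inequality in (8), $\max_ug(u;s,t)\ge2\delta$ for each $(s,t)$. The minimax theorem gives a single $u^*\in\mathcal P(I')$ with $g(u^*;s,t)\ge2\delta$ for all $(s,t)$.

Round $u^*$ to a type $u\in\mathcal P(I')$, changing each coordinate by at most $1/n$. The function $L'$ is uniformly continuous and depends on neither $n$ nor $v$. Hence $g(u;s,t)\ge\delta$ on the square once $n$ exceeds a threshold independent of $v$. Now (9), applied to the target, gives
$$W'_u(s,t)\ge(n+1)^{-2k'}e^{n\delta}\,W_v(s,t).$$
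The claim follows as soon as $e^{n\delta}\ge(n+1)^{2(k+k')}$. ∎

### 4.3. Data Processing

The converse statements need only the next proposition. By (5), it is the known data-processing inequality for $D_{\alpha,z}$ in the range of Theorem 1 [10, 2, 21], which is quoted in [20]. A reader who accepts it may go on to Section 5.

We include a proof to keep the argument self-contained. It removes polynomial factors by taking tensor powers, as Mosonyi and Ogawa [13] did for the sandwiched relative entropies.

**Proposition 6.** *Let $\rho,\sigma$ be arbitrary states, $\mathcal C$ a channel, and $0<s,t<1$. Then $M_{s,t}(\rho,\sigma)\le M_{s,t}(\mathcal C(\rho),\mathcal C(\sigma))$.*

*Proof.* Call the two sides $M$ and $M'$. Suppose first that $(\rho,\sigma)\in\mathcal F$. For $i\in I$, let
$$A:=\mathcal C(p_i\phi_i)\le\mathcal C(\rho),\qquad B:=\mathcal C(q_i\psi_i)\le\mathcal C(\sigma).$$
Apply Hölder's inequality, with exponents $\frac2{1-s},\frac2{s+t},\frac2{1-t}$, to
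$$A^{1/2}B^{1/2}=A^{(1-s)/2}\cdot A^{s/2}B^{t/2}\cdot B^{(1-t)/2}.$$
Since $\operatorname{tr}A=p_i$ and $\operatorname{tr}B=q_i$, and the fidelity does not decrease under $\mathcal C$, we find
$$p_iq_if_i\le F(A,B)\le p_i^{1-s}q_i^{1-t}M_{s,t}(A,B)\le p_i^{1-s}q_i^{1-t}M'.$$
Thus every weight $w_i(s,t)$ is at most $M'$. Apply this conclusion to the merged pair, which majorizes $(\mathcal C(\rho)^{\otimes n},\mathcal C(\sigma)^{\otimes n})$. By (8) we get $M^n\le(n+1)^{2k}M'^n$ for all $n$, so $M\le M'$.

For general states, write the spectral decompositions as $\rho=\sum_aR_a$ and $\sigma=\sum_bS_b$. Each term is a positive multiple of a spectral projection. Let $K$ bound the number of terms in either sum.

By Jordan's Lemma, each pair $(R_a,S_b)$ is either orthogonal or lies in $\mathcal F$ after normalization. Since $M_{s,t}$ is homogeneous in each argument, the first part gives
$$M_{s,t}(R_a,S_b)\le M_{s,t}(\mathcal C(R_a),\mathcal C(S_b))\le M'.$$
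The triangle inequality for $\rho^{s/2}\sigma^{t/2}=\sum_{a,b}R_a^{s/2}S_b^{t/2}$ now yields $M\le K^4M'$. For $n$-th tensor powers of states in dimension $d$ we may take $K=(n+1)^d$. Hence $M^n\le(n+1)^{4d}M'^n$ for all $n$, and again $M\le M'$. ∎

## 5. Deriving the Main Results

Throughout this section, $M:=M_{s,t}(\rho,\sigma)$ and $M':=M_{s,t}(\rho',\sigma')$ are regarded as functions of $(s,t)$.

### 5.1. Exact Majorization

*Proof of Theorem 2.* By (5), hypothesis (2) says that $M<M'$ on $[0,1]^2$. For large $n$, Proposition 5 shows that the two merged pairs satisfy (7) with $N=(n+1)^k$. Proposition 4 then gives
$$(\rho^{\otimes n},\sigma^{\otimes n})\succeq(\rho'^{\otimes n},\sigma'^{\otimes n}).$$

Fix one such $n$. Following [7], define
$$\tau:=\frac1n\bigoplus_{\ell=0}^{n-1}\rho^{\otimes\ell}\otimes\rho'^{\otimes(n-1-\ell)},\qquad \omega:=\frac1n\bigoplus_{\ell=0}^{n-1}\sigma^{\otimes\ell}\otimes\sigma'^{\otimes(n-1-\ell)}.$$
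This pair lies in $\mathcal F$, since $\mathcal F$ is closed under tensor products and weighted direct sums. Put $X_\ell:=\rho^{\otimes\ell}\otimes\rho'^{\otimes(n-\ell)}$. Reordering tensor factors gives
$$\rho\otimes\tau\cong\frac1n\bigoplus_{\ell=1}^{n}X_\ell,\qquad \rho'\otimes\tau\cong\frac1n\bigoplus_{\ell=0}^{n-1}X_\ell,$$
and the same reorderings work for $\sigma\otimes\omega$ and $\sigma'\otimes\omega$. The catalytic channel applies the $n$-copy channel to the summand $\ell=n$, relabels it $\ell=0$, and leaves the other summands alone.

For the converse, Proposition 6 and multiplicativity give, on the open square,
$$M^n\le M'^n\qquad\text{or}\qquad M\cdot M_{s,t}(\tau,\omega)\le M'\cdot M_{s,t}(\tau,\omega).$$
Since $M_{s,t}(\tau,\omega)>0$, in both cases $M\le M'$ on $(0,1)^2$. This much is valid for an arbitrary target pair. For pairs in $\mathcal F$, continuity extends the inequality to the closed square, and (5) finishes the proof. ∎

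### 5.2. Asymptotic Majorization

We make the inequalities strict by mixing a little of $\sigma'$ into $\rho'$, a device familiar from the classical setting (cf. [8]).

*Proof of Theorem 1.* Assume statement 1. By (5) and continuity, $M\le M'$ on the closed square. Non-parallelism gives $M\le\max_if_i<1$ there. For $0<\varepsilon<1$, add a one-dimensional block to the target:
$$\tilde\rho:=(1-\varepsilon)\rho'\oplus\varepsilon,\qquad\tilde\sigma:=(1-\varepsilon)\sigma'\oplus\varepsilon .$$
This pair lies in $\mathcal F$. At the origin, $M_{0,0}(\tilde\rho,\tilde\sigma)=1>M$. Elsewhere, (4) gives
$$M_{s,t}(\tilde\rho,\tilde\sigma)^z=(1-\varepsilon)M'^z+\varepsilon>M^z .$$
By Theorem 2, $(\rho,\sigma)$ majorizes $(\tilde\rho,\tilde\sigma)$ in large samples and with a catalyst in $\mathcal F$.

The channel that replaces the added block by $\sigma'$ takes $(\tilde\rho,\tilde\sigma)$ to $(\rho'_\varepsilon,\sigma')$, where
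$$\rho'_\varepsilon:=(1-\varepsilon)\rho'+\varepsilon\sigma'.$$
Moreover $F(\rho'_\varepsilon,\rho')\ge F((1-\varepsilon)\rho',\rho')=1-\varepsilon$. This proves statements 2 and 3.

Now assume statement 2 or 3, and fix $(s,t)\in(0,1)^2$. The converse argument of Section 5.1 gives $M\le M_{s,t}(\rho'_\varepsilon,\sigma')$. Let $\Pi$ be the projection onto the space on which $\rho',\sigma'$ act. The channel
$$X\mapsto\Pi X\Pi+\operatorname{tr}[(1-\Pi)X]\,\sigma'$$
fixes $\rho'$ and $\sigma'$, and it decreases neither $F$ nor $M_{s,t}$. We may therefore assume that all $\rho'_\varepsilon$ act on this one space. Then $\rho'_\varepsilon\to\rho'$ as $\varepsilon\to0$. Since $s,t>0$, the function $M_{s,t}$ is continuous in its arguments, so $M\le M'$. By (5), this is statement 1. ∎

**Remark 7.** If $\rho',\sigma'$ do not commute, one can also arrange $(\rho'_\varepsilon,\sigma')\in\mathcal F$ by using the perturbation of [20]. Rotate each $\phi'_j$ with $0<f'_j<1$ slightly towards $\psi'_j$. By (4), this strictly increases $M'$ away from the origin. At the origin it does so too, unless $M'$ already equals $1>M$. Theorem 2 then applies.

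### 5.3. Optimal Conversion Rate

*Proof of Theorem 3.* The functions $E:=-\log M>0$ and $E':=-\log M'\ge0$ are continuous on $[0,1]^2$. Thus $E/E'$ is continuous with values in $(0,\infty]$. Its minimum $r^*$ over the closed square equals its infimum over the open square. By (5), both expressions in the theorem equal $r^*$.

If $n$ copies of the input majorize $m_n$ copies of the target, Proposition 6 gives $nE\ge m_nE'$ on the open square. Hence $m_n/n\le r^*$.

Conversely, let $a,b$ be positive integers with $a/b<r^*$. Then $M^b<M'^a$ on the closed square. By Theorem 2, $b\ell$ copies of the input majorize $a\ell$ copies of the target for all large $\ell$. Discarding spare copies, we achieve $m_n=a\lfloor n/b\rfloor$, and so the rate is at least $a/b$. Letting $a/b$ increase to $r^*$ completes the proof. ∎

## 6. Discussion

The proof explains the shape of the parameter range. In Proposition 4, each of the two masses sent to the chosen output block is limited either by what the input block holds or by what the output block can accept. This gives four cases. They are the corners of the square: $\hat D^{\mathbb T}$ and $(\alpha,z)=(1,1)$, $(0,1)$, $(\tfrac12,\tfrac12)$. One output type must satisfy all four constraints at once. Minimax converts that demand into one inequality for each convex combination of the corners, and these are the inequalities (2).

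It also shows why the input needs no orthogonal component. Once part of a block's output has supplied the required fidelity, (3) lets the rest be chosen freely, and independently for the two states. That freedom fills in the remainder of the target exactly, including any orthogonal components.

Non-parallelism, by contrast, cannot be dropped from Theorem 1. Consider the classical pairs
$$\rho=(0.9,\,0.1),\qquad\sigma=(0.1,\,0.9),$$
$$\rho'=(0.99\eta,\,0.01\eta,\,1-\eta),\qquad\sigma'=(0.01\eta,\,0.99\eta,\,1-\eta).$$
For each pair, $1-\sum_ip_i^\alpha q_i^{1-\alpha}$ is positive on $(0,1)$ and has simple zeros at the endpoints. For the second pair it is proportional to $\eta$. Statement 1 therefore holds for small $\eta>0$. But $\rho\le9\sigma$, so statement 2 would force $\rho'_\varepsilon\le9\sigma'$ for every $\varepsilon$. In the limit this gives $\rho'\le9\sigma'$, which is false.

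## References

[1] G. Aubrun and I. Nechita, Catalytic majorization and $\ell_p$ norms, *Commun. Math. Phys.* 278 (2008), 133–144.

[2] K. Audenaert and N. Datta, $\alpha$-$z$-Rényi relative entropies, *J. Math. Phys.* 56 (2015), 022202.

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] A. Chefles and S. M. Barnett, Quantum state separation, unambiguous discrimination and exact cloning, arXiv:quant-ph/9808018.

[5] A. Chefles, R. Jozsa and A. Winter, On the existence of physical transformations between sets of quantum states, *Int. J. Quantum Inf.* 2 (2004), 11–21; arXiv:quant-ph/0307227.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] R. Duan, Y. Feng, X. Li and M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, *Phys. Rev. A* 71 (2005), 042319.

[8] M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, Matrix majorization in large samples, *IEEE Trans. Inf. Theory* 70 (2024), 3118–3144.

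[9] T. Fritz, Abstract Vergleichsstellensätze for preordered semifields and semirings II, arXiv:2112.05949.

[10] F. Hiai, Concavity of certain matrix trace and norm functions, arXiv:1210.7524.

[11] V. Jakšić, Y. Ogata, Y. Pautrat and C.-A. Pillet, Entropic fluctuations in quantum statistical mechanics: an introduction, in *Quantum Theory from Small to Large Scales*, Oxford University Press, 2012.

[12] C. Jordan, Essai sur la géométrie à $n$ dimensions, *Bull. Soc. Math. France* 3 (1875), 103–174.

[13] M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies, *Commun. Math. Phys.* 334 (2015), 1617–1648.

[14] X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to Rényi divergences and back again, *Econometrica* 89 (2021), 475–506.

[15] P. Roy, Characterization of additive quantum Rényi divergences, arXiv:2612.50025.

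[16] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958), 171–176.

[17] A. Uhlmann, The "transition probability" in the state space of a \*-algebra, *Rep. Math. Phys.* 9 (1976), 273–279.

[18] F. Verhagen, *Classical and Quantum Information Measures Characterizing Convertibility: An Axiomatic Approach*, PhD thesis, National University of Singapore, 2026; arXiv:2610.16267.

[19] F. Verhagen, M. Tomamichel and E. Haapasalo, Matrix majorization in large samples with varying support restrictions, *IEEE Trans. Inf. Theory* 71 (2025), 6517–6545.

[20] F. Verhagen, M. Tomamichel and E. Haapasalo, Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies, *Commun. Math. Phys.* 407 (2026), 157; arXiv:2507.07520.

[21] H. Zhang, From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture, *Adv. Math.* 365 (2020), 107053.
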